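\documentclass[11pt]{article}
\usepackage{fullpage,natbib,amsmath,amssymb,amsthm,enumitem,algorithm,algpseudocode}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\gX}{\mathcal{X}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\Reg}{\mathrm{Regret}}
\newcommand{\Regs}{\mathrm{Regret}^{\mathrm{s}}}
\newcommand{\Fs}{F^{\mathrm{s}}}
\newcommand{\cs}{c_{\Sigma}}
\newcommand{\rs}{r^{\star}}
\newcommand{\Alg}{\textup{LastCall}}
\allowdisplaybreaks

\title{LastCall: A Budget Threshold between Linear and Bounded Regret\\ in Adversarial Prompt Assignment}
\author{Claude}
\date{Autonomous unpublished manuscript}

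\begin{document}
\maketitle

\begin{abstract}
A user of generative models can make several calls on one prompt and keep any answer that passes a check. We determine, to first order, the per-prompt budget that an online learner needs in order to succeed as often as the best policy in a given class. Success probabilities are hidden and adversarial, calls are independent given these probabilities, and the learner sees only whether its own calls pass. For $K$ models and \emph{every} class $\Pi$ of budget-allocation policies, the answer is one combinatorial number $\rs(\Pi)\in[1,K]$. If the policies spend $b$ per prompt, every learner capped below $\rs b$ has linear regret. A cap of $\rs b+O(\sqrt{\rs b\,\cs}+\cs)$, where $\cs$ is the price of calling each model once, permits regret that does not grow with the horizon at all, though it may be exponential in $K$. The transition is sharper for equal prices and policies that draw one model and try it up to $k$ times: any such class that is learnable with $o(T)$ regret from $k$ calls is learnable with $O(1)$ regret from $k+1$ calls. For deterministic classes of Littlestone dimension $d$, this constant is $O(k^2Kd\log(kK))$. For $K\ge8$, that is worst-case optimal up to the logarithm among learners that stop at the first success. Our algorithm is not computationally efficient in general.
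\end{abstract}

\section{Introduction}
\label{sec:intro}

Generative models are sold by the call, and for tasks such as code generation each answer can be checked. A failed call therefore need not end the work on a prompt. \citet{hu2025} built this observation into a cost-aware contextual bandit, in which the learner may call several models on one prompt and is rewarded for the best answer. Their thesis is that repeated assignment is more powerful than the single assignment of a standard contextual bandit. This leads to a basic question: what does a larger per-prompt budget make learnable, and how fast?

Their analysis leaves this question open. It gives regret of order $\sqrt T$, the usual single-assignment rate, and assumes that the success probabilities are logistic functions of the observed context. Under that assumption a failure tells an informed user nothing, and their oracle repeats one model until it succeeds. In practice an embedding captures only part of the difficulty of a prompt. A failure then carries information, and a good policy divides its budget among several models.

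For instance, suppose that a service holds a family of routing rules, each spending one dollar per prompt, and wants the success rate of the best rule in hindsight. Spending a dollar on each of the $K$ models achieves this with no learning. Spending one dollar in total leaves a bandit problem whose regret may be $\sqrt T$, a slow nonparametric rate, or linear, depending on the family. One might expect the rate to improve gradually between these two budgets.

We show that it does not. Outside a window of lower order in the budget, the regret is either linear or bounded. This holds for every policy class, with no model of the success probabilities. The upper bound comes from an algorithm, \Alg, which holds back a small part of its budget for one last attempt. It learns only from \emph{rescues}, that is, prompts on which the last attempt is the first to succeed. Each rescue is a success that would otherwise have been lost, and it pays for the update that it triggers. Our contributions are as follows:
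\begin{itemize}[leftmargin=*]
\item We define a critical ratio $\rs(\Pi)$ and prove that it separates linear from bounded regret, up to an additive window $O(\sqrt{\rs b\,\cs}+\cs)$ in the cap (Proposition~\ref{prop:linear} and Theorem~\ref{thm:main}). The benchmark covers deterministic cascades that escalate between models of different prices.
\item For equal prices and policies that retry one model, we prove that one extra call turns any sublinear regret into bounded regret (Corollary~\ref{cor:collapse}). The class may be infinite or nonparametric, and no factor $\log T$ remains.
\item For deterministic policies of this kind and $K\ge8$, we find the worst-case value of the constant, $\widetilde\Theta(k^2Kd)$, among learners that stop at the first success (Theorems~\ref{thm:small} and~\ref{thm:lower}).
\end{itemize}

\section{Related Work}
\label{sec:related}

\noindent\textbf{Cost-aware selection of generative models.}\quad
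\citet{hu2025} and \citet{belloni2026} prove $\widetilde O(\sqrt T)$ regret for sequential model calls under parametric assumptions, with cost charged as a penalty. Without such assumptions, \citet{streeter2008} learn schedules of solvers online and compete with a $1-1/e$ fraction of the best fixed schedule. We compete with the full success rate of a contextual class and measure the extra budget that this takes, in the spirit of resource augmentation \citep{kp2000}.

\medskip\noindent\textbf{Adversarial contextual bandits.}\quad
With one call per prompt and $N\ge2K$ policies, the minimax regret for large $T$ is $\Theta(\sqrt{KT\log(N/K)})$; see \citet{auer2002} and \citet{chase2025}. Infinite classes are governed by the Littlestone dimension \citep{littlestone1988,bendavid2009,daniely2013} and its scale-sensitive version \citep{rakhlin2015}. We borrow three devices from this literature. Our advice rule adapts the Standard Optimal Algorithm of \citet{littlestone1988}. We run weighted branching copies of it, as do \citet{auerlong1999}. We discard actions of small probability, following \citet{allenberg2006} and \citet{allenzhu2018}.

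\medskip\noindent\textbf{Learning with several answers.}\quad
Two earlier papers are closest to ours. \citet{bhaskara2023} show that the better of two samples can pay for the instability of an online learner. They obtain horizon-free regret with full information, and for stochastic bandits with independent arms using three probes. They ask whether probes can beat $\sqrt T$ in adversarial bandits; for binary rewards, this is the case of $k=1$ and constant policies in Theorem~\ref{thm:small}. \citet{moran2023} characterize online classification with lists by a multi-way Littlestone dimension and show that longer lists can yield negative regret. In their model one label is correct, and it is revealed in every round. For deterministic policies our dimension coincides with theirs. Our setting has noisy bandit feedback, any number of useful models per prompt, and a benchmark that itself makes many calls. More recently, \citet{chakraborty2026} studied the benefit of several responses in learning from demonstrations, where there is no reward feedback.

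\section{Cost-Aware Contextual MAB with a Spending Cap}
\label{sec:pre}

\noindent\textbf{Interaction protocol.}\quad
There are $K\ge2$ models with known prices $c_a>0$, and $\cs:=\sum_a c_a$. At step $t$, the environment chooses a context $x_t\in\gX$ and a vector $q_t\in[0,1]^K$, possibly at random and as a function of the past. The learner sees $x_t$ but not $q_t$. It then calls models one at a time, observing each outcome, with total price at most a cap $B$. Its loss $\ell_t$ is $0$ if some call succeeds and $1$ otherwise. A learner is \emph{frugal} if it makes no call on a prompt after a success.

\begin{assumption}[Binary reward]
\label{aspt}
Given $q_t$ and all earlier outcomes, a call to model $a$ at step $t$ succeeds with probability $q_{t,a}$.
\end{assumption}

We make this assumption throughout. Nothing ties $q_t$ to $x_t$. Hence failures can be strongly correlated given the context, and deterministic models with $q_{t,a}\in\{0,1\}$ are included.

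\medskip\noindent\textbf{Policies and regret.}\quad
A policy is a map $\pi$ from $\gX$ to the probability simplex $\Delta_K$. It has a budget $b>0$, which can be used in two ways. It can \emph{split} the budget in proportions $\pi(x)$, or \emph{sample} one model from $\pi(x)$ and spend everything on it. The respective failure probabilities are
\[
F_\pi(x,q):=\prod_a(1-q_a)^{b\pi_a(x)/c_a},
\qquad
\Fs_\pi(x,q):=\sum_a\pi_a(x)(1-q_a)^{b/c_a},
\]
with $0^0=1$. We allow the benchmark fractional numbers of calls. For a nonempty class $\Pi$, let
\[
\Reg(T):=\sup_{\text{environments}}\ \sup_{\pi\in\Pi}\ \E\sum_{t=1}^T\bigl(\ell_t-F_\pi(x_t,q_t)\bigr),
\]
and define $\Regs(T)$ in the same way from $\Fs$. By the AM--GM inequality, $F_\pi\le\Fs_\pi$, so $\Regs(T)\le\Reg(T)$. A policy is \emph{deterministic} if its values are vertices of $\Delta_K$, and then $F_\pi=\Fs_\pi$.

\begin{remark}[Comparison to PromptWise]
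With unit prices, the cap is the round budget of \citet{hu2025}, and $1-\ell_t$ is their realized utility at cost coefficient $\lambda=0$. Prices enter our problem through the cap. Their oracle, when it calls a model, is a deterministic policy. Split policies also cover escalation: a cascade that calls model $a$ up to $n_a$ times, with $\sum_an_ac_a\le b$, fails with probability at least $F_\pi$ for any $\pi$ with $\pi_a\ge n_ac_a/b$ for all $a$.
\end{remark}

\noindent\textbf{The critical ratio.}\quad
The next definition measures how long an adversary can keep the class asking for $r$ budgets at once.

\begin{definition}[Envelope dimension]
An \emph{$r$-tree} is a complete $K$-ary tree in which each internal node carries a context $x$ and a vector $\theta\in[0,1]^K$ with $\sum_a\theta_a\ge r$. The edge to its $a$-th child carries the constraint $\pi_a(x)\ge\theta_a$. A class $V$ \emph{shatters} the tree if, for every root-to-leaf path, some $\pi\in V$ meets all constraints on the path. Let $d_r(V)$ be the supremum of the depths of the $r$-trees shattered by $V$, with $d_r(\varnothing)=-1$. The \emph{critical ratio} of $\Pi$ is
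\[
\rs=\rs(\Pi):=\sup\{r: d_r(\Pi)=\infty\}.
\]
\end{definition}

The dimension is nonincreasing in $r$. It is infinite at $r=1$ (take $\theta=\pi(x)$ for one fixed $\pi$) and zero for $r>K$. Thus $\rs\in[1,K]$, and it does not depend on the prices.

For deterministic classes, replacing $\theta$ by the indicator of its support changes no constraint. Hence $d_r=d_{\lceil r\rceil}$, and $\rs$ is an integer. Edges with $\theta_a=0$ impose nothing, so $d_2$ is the multiclass Littlestone dimension, and $d_{L+1}$ is the $(L+1)$-ary dimension of \citet{moran2023}.

Below the critical ratio, no learner keeps up even with the weaker benchmark. The proof is in Appendix~\ref{app:linear}.

\begin{proposition}[Linear regret]
\label{prop:linear}
If $B<rb$ and $d_r(\Pi)\ge T$, then every learner has
\[
\Regs(T)\ge\frac{(r-B/b)^2}{2rK}\,T,
\]
and this is witnessed by a fixed sequence $(x_t,q_t)_{t\le T}$. In particular, both regrets are $\Omega(T)$ whenever $B<\rs b$.
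\end{proposition}

\section{The \Alg\ Algorithm}
\label{sec:alg}

\Alg\ works with a menu of $J$ \emph{bundles}. A bundle is a fixed list of calls, run until one succeeds. We write $f_j(q)$ for the probability that all calls in bundle $j$ fail. The bundles are sized so that $m$ runs of a suitable bundle match the benchmark, while the learner can afford $m+1$ runs.

\medskip\noindent\textbf{Overview of \Alg.}\quad
Algorithm~\ref{alg} keeps weighted \emph{particles} $(V,w)$, where $V\subseteq\Pi$ is a guess at a set containing the best policy. Given a context $x$, an \emph{advice rule} assigns to $V$ a distribution $\mu(V,x)$ over bundles and at most $K$ subsets of $V$, called its \emph{children}. The advice is adequate for every policy in $V$ that lies in no child, and each child has smaller envelope dimension than $V$. Appendix~\ref{app:advice} constructs these rules.

On each prompt, the learner averages the advice and drops the bundles of very small weight. It runs $m$ bundles drawn from the resulting distribution $s$, followed by one drawn from an exploratory distribution $u$. The parameters are
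\begin{equation}
\label{eq:par}
\gamma=\frac1{16mJ},\qquad \eta=\frac{\gamma}{32},\qquad \Lambda=\frac m\eta=512m^2J,\qquad \epsilon=\frac1{8K\Lambda}.
\end{equation}
Suppose that the last bundle $l$ rescues the prompt, and let $n_j$ be the number of times $j$ occurred among the $m$ failed bundles. Weight then moves from those bundles to $l$ through the factors
\begin{equation}
\label{eq:phi}
\phi_j=\exp\Bigl(\frac{\eta\,\one[j=l]}{u_l}\Bigr)\Bigl(1-z_j+\frac{z_j^2}m\Bigr),
\quad\text{where } z_j=\eta\,\frac{s_l}{u_l}\,\frac{n_j}{ms_j},
\end{equation}
with $z_j=0$ if $s_j=0$. New particles are also created only at rescues. Their relative weight $\epsilon$ can therefore be a constant, where the usual construction needs order $1/T$. This is why infinite classes cost no factor $\log T$.

\begin{algorithm}[t]
\caption{\Alg}
\label{alg}
\begin{algorithmic}[1]
\Require class $\Pi$, menu of $J$ bundles, integer $m\ge1$, advice rule
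\State Start with the single particle $(\Pi,1)$.
\For{step $t=1,2,\dots$}
\State Observe $x_t$ and set $p\gets\sum_{(V,w)}w\,\mu(V,x_t)\big/\sum_{(V,w)}w$.
\State Let $s$ be $p$ conditioned on $H=\{j:p_j\ge\gamma\}$, and set $u_j\gets s_j/2+1/(2J)$.
\State Draw $j_1,\dots,j_m\sim s$ and $l\sim u$ independently.
\State Run bundles $j_1,\dots,j_m,l$ in this order, stopping at the first success.
\If{$j_1,\dots,j_m$ all fail \textbf{and} $l$ succeeds}
\State Multiply the weight of each particle $(V,w)$ by $\langle\mu(V,x_t),\phi\rangle$, with $\phi$ from~\eqref{eq:phi}.
\State For each updated particle $(V,w)$ and each child $V'$ of $V$ at $x_t$, add $(V',\epsilon w)$.
\EndIf
\EndFor
\end{algorithmic}
\end{algorithm}

\Alg\ is frugal and does not use the horizon. Our main result complements Proposition~\ref{prop:linear}. Proofs for this section are in Appendix~\ref{app:alg}, and $C,c>0$ denote universal constants.

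\begin{theorem}[Bounded regret above the critical ratio]
\label{thm:main}
For every class $\Pi$, all prices and every $b>0$, if
\[
B\ \ge\ \rs b+4\sqrt{\rs b\,\cs}+2\cs,
\]
then \Alg, with a suitable menu and advice rule, respects the cap $B$ and has $\sup_T\Reg(T)<\infty$. More precisely, let $d_r(\Pi)<\infty$ and let $m\ge1$ be an integer. Then any cap $B\ge(1+3/m)rb+(m+1)\cs$ allows
\[
\Reg(T)\le(Cmr)^{K+3}\,d_r(\Pi)\qquad\text{for all }T.
\]
\end{theorem}

Fix the ratio $B/b$. If it is below $\rs$, the regret is linear. If it is above $\rs$, then for all sufficiently large $b/\cs$ the regret is bounded, uniformly in $T$, $b$ and the prices. Both statements hold for the split and the sampled benchmark.

\medskip\noindent\textbf{Extension to small budgets.}\quad
The additive terms in Theorem~\ref{thm:main} matter when a prompt receives only a few calls. They can be reduced for policies that retry one model. For the rest of this section, all prices equal $1$ and $b=k\ge1$ is an integer.

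\begin{theorem}[Few extra calls]
\label{thm:small}
With a suitable menu and advice rule, \Alg\ has the following guarantees for all $T$.
\begin{enumerate}[label=(\alph*),leftmargin=*]
\item Let $\Pi$ be any class with $d:=d_{1+1/(300k^2K)}(\Pi)<\infty$. With $k+1$ calls per prompt,
\[
\Regs(T)\le Ck^2Kd\log(kK).
\]
If $\Pi$ is deterministic, $d$ is its Littlestone dimension.
\item Let $\Pi$ be any deterministic class and $L=\rs(\Pi)$, so that $d:=d_{L+1}(\Pi)<\infty$. With $Lk+L$ calls per prompt, $\Reg(T)\le Ck^2K^LLd\log(kK)$.
\end{enumerate}
\end{theorem}

In part (b), $Lk-1$ calls force linear regret by Proposition~\ref{prop:linear}. The same proposition with $B=b$ shows that sublinear regret from $k$ calls requires $d_r(\Pi)<\infty$ for every $r>1$. Part (a) then gives the following.

\begin{corollary}[Sublinear regret becomes bounded]
\label{cor:collapse}
Let $\Pi$ be any class. If the minimax value of $\Regs(T)$ with $k$ calls per prompt is $o(T)$, then a frugal learner with $k+1$ calls has $\sup_T\Regs(T)<\infty$.
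\end{corollary}

For $k=1$, the hypothesis says that $\Pi$ is learnable as a standard adversarial contextual bandit with binary rewards. However slow that learning is, one retry after a failure makes the regret bounded. Finally, the constant in Theorem~\ref{thm:small}(a) is tight for frugal learners, up to its logarithm.

\begin{theorem}[Lower bound for one extra call]
\label{thm:lower}
Let $K\ge8$ and $k,d\ge1$. Let $\Pi$ consist of all deterministic policies on $d$ contexts, a class of Littlestone dimension $d$. There is a horizon $T$ at which every frugal learner with $k+1$ calls per prompt has $\Reg(T)\ge c\,k^2Kd$.
\end{theorem}

\section{Examples}
\label{sec:ex}

We report no experiments. In their place we compute the critical ratio of several classes, with details in Appendix~\ref{app:ex}.

\medskip\noindent\textbf{Finite families of cascades.}\quad
A class of $N$ policies has $d_r\le K\log N$ for all $r>1$, so $\rs=1$. A cap of $b+4\sqrt{b\,\cs}+2\cs$ thus matches the best member of any finite family of context-dependent cascades of cost at most $b$, up to a bounded expected number of failures.

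\medskip\noindent\textbf{Smooth kernel routers.}\quad
Let $\varphi$ map contexts into the unit ball of a Hilbert space, let $\psi:\mathbb R^K\to\Delta_K$ be Lipschitz, and let $\Pi$ consist of the policies
\[
x\mapsto\psi\bigl(\langle w_1,\varphi(x)\rangle,\dots,\langle w_K,\varphi(x)\rangle\bigr),\qquad\|w_a\|\le W.
\]
One instance is a softmax of predicted success per dollar under the kernel logistic predictors of \citet{hu2025}. Here $\rs=1$. So one extra call gives bounded $\Regs$ at unit prices, even in infinite dimension and even if every predictor is wrong.

\medskip\noindent\textbf{Sharp routers.}\quad
Let $\gX=[0,1]$, and let each policy choose model 1 below some threshold and model 2 otherwise. Then $\rs=2$. If prompts arrive in adversarial order, nothing less than twice the budget gives sublinear regret.

\medskip\noindent\textbf{Diversified policies.}\quad
Fix $r\in[1,K]$ and an infinite $\gX$. The class of all policies that give each model a share of at most $r/K$ has $\rs=r$. Thus every value in $[1,K]$ is a critical ratio.

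\section{Conclusion}
\label{sec:con}

Every class of prompt-assignment policies has a critical budget ratio. A learner below it falls behind on a constant fraction of prompts. A learner above it by a lower-order margin falls behind on a bounded number of prompts in expectation. For learnable classes of retry policies at equal prices, a single extra call is a sufficient margin.

The results have three main limitations. They treat cost as a hard cap and do not bound regret in a utility with a positive cost penalty. \Alg\ must evaluate envelope dimensions and may keep many particles. The constant in Theorem~\ref{thm:main} is exponential in $K$, and we do not know whether this, or the square-root width of the window, is necessary.

Two further questions are which rates occur inside the window, and where the threshold lies for i.i.d.\ prompts. Our upper bounds cover i.i.d.\ prompts, but Proposition~\ref{prop:linear} relies on the order of arrival.

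\begin{thebibliography}{99}\small
\bibitem[Allenberg et~al.(2006)]{allenberg2006} C.~Allenberg, P.~Auer, L.~Gy\"orfi, and G.~Ottucs\'ak. Hannan consistency in on-line learning in case of unbounded losses under partial monitoring. In \emph{ALT}, 2006.
\bibitem[Allen-Zhu et~al.(2018)]{allenzhu2018} Z.~Allen-Zhu, S.~Bubeck, and Y.~Li. Make the minority great again: First-order regret bound for contextual bandits. In \emph{ICML}, 2018.
\bibitem[Auer and Long(1999)]{auerlong1999} P.~Auer and P.~M. Long. Structural results about on-line learning models with and without queries. \emph{Machine Learning}, 36, 1999.
\bibitem[Auer et~al.(2002)]{auer2002} P.~Auer, N.~Cesa-Bianchi, Y.~Freund, and R.~E. Schapire. The nonstochastic multiarmed bandit problem. \emph{SIAM Journal on Computing}, 32(1), 2002.
\bibitem[Belloni et~al.(2026)]{belloni2026} A.~Belloni, Y.~Chen, and Y.~Wei. Online Pandora's box for contextual LLM cascading. arXiv:2606.07392, 2026.
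\bibitem[Ben-David et~al.(2009)]{bendavid2009} S.~Ben-David, D.~P\'al, and S.~Shalev-Shwartz. Agnostic online learning. In \emph{COLT}, 2009.
\bibitem[Bhaskara et~al.(2023)]{bhaskara2023} A.~Bhaskara, S.~Gollapudi, S.~Im, K.~Kollias, and K.~Munagala. Online learning and bandits with queried hints. In \emph{ITCS}, 2023. arXiv:2211.02703.
\bibitem[Chakraborty and Ma(2026)]{chakraborty2026} C.~Chakraborty and C.~Ma. The statistical benefits of multiple responses for learning from demonstrations. arXiv:2609.33291, 2026.
\bibitem[Chase et~al.(2025)]{chase2025} Z.~Chase, S.~Ito, and I.~Mehalel. A tight lower bound for non-stochastic multi-armed bandits with expert advice. arXiv:2511.00257, 2025.
\bibitem[Daniely and Helbertal(2013)]{daniely2013} A.~Daniely and T.~Helbertal. The price of bandit information in multiclass online classification. In \emph{COLT}, 2013.
\bibitem[Hu et~al.(2025)]{hu2025} X.~Hu, L.~Pick, H.-f. Leung, and F.~Farnia. PromptWise: Online learning for cost-aware prompt assignment in generative models. arXiv:2505.18901, 2025.
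\bibitem[Kalyanasundaram and Pruhs(2000)]{kp2000} B.~Kalyanasundaram and K.~Pruhs. Speed is as powerful as clairvoyance. \emph{Journal of the ACM}, 47(4), 2000.
\bibitem[Littlestone(1988)]{littlestone1988} N.~Littlestone. Learning quickly when irrelevant attributes abound: A new linear-threshold algorithm. \emph{Machine Learning}, 2, 1988.
\bibitem[Moran et~al.(2023)]{moran2023} S.~Moran, O.~Sharon, I.~Tsubari, and S.~Yosebashvili. List online classification. In \emph{COLT}, 2023.
\bibitem[Rakhlin et~al.(2015)]{rakhlin2015} A.~Rakhlin, K.~Sridharan, and A.~Tewari. Online learning via sequential complexities. \emph{Journal of Machine Learning Research}, 16, 2015.
\bibitem[Streeter and Golovin(2008)]{streeter2008} M.~Streeter and D.~Golovin. An online algorithm for maximizing submodular functions. In \emph{NeurIPS}, 2008.
\end{thebibliography}

\newpage
\appendix

\section{Proofs in Section~\ref{sec:pre}}

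\subsection{Linear Regret below the Critical Ratio}
\label{app:linear}

\begin{proof}[Proof of Proposition~\ref{prop:linear}]
Take a shattered $r$-tree of depth $T$ and a uniformly random path $a_1,\dots,a_T$ in it. Let $(x_t,\theta_t)$ label the $t$-th node, and let $\pi\in\Pi$ meet the constraints on the path. Put $h=(r-B/b)/r$. At step $t$, only model $a_t$ can succeed:
\[
q_{t,a}=\one[a=a_t]\,\bigl(1-e^{-hc_a/b}\bigr).
\]
Given $(x_t,\theta_t)$ and the past, $a_t$ is uniform. The sampled benchmark succeeds with probability $\pi_{a_t}(x_t)(1-e^{-h})\ge\theta_{t,a_t}(h-h^2/2)$, whose mean is at least $r(h-h^2/2)/K$.

Fix also the internal randomness of the learner. Let $n_a$ be the number of calls it would make to model $a$ at step $t$ if all its calls failed. These numbers do not depend on $a_t$, and $\sum_an_ac_a\le B$. The learner therefore succeeds with probability
\[
\frac1K\sum_a\bigl(1-e^{-hn_ac_a/b}\bigr)\le\frac{hB}{bK}.
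\]
The expected regret per step is at least $\bigl(h(r-B/b)-rh^2/2\bigr)/K=(r-B/b)^2/(2rK)$. Some path attains at least the average total regret.
\end{proof}

\section{Proofs in Section~\ref{sec:alg}}
\label{app:alg}

\subsection{Bounded Regret for \Alg}

\noindent\textbf{Valid advice.}\quad
Let $\Phi$ be either benchmark, $F$ or $\Fs$, and fix $r$ with $d_r(\Pi)<\infty$. A distribution $\mu^\star\in\Delta_J$ \emph{dominates} $\pi$ at $x$ if
\[
\sum_j\mu^\star_j\,f_j(q)^m\le\Phi_\pi(x,q)\qquad\text{for all }q\in[0,1]^K.
\]
An advice rule is \emph{valid} if the following hold for every nonempty $V\subseteq\Pi$ and every $x$.
\begin{enumerate}[label=(V\arabic*),leftmargin=*]
\item There are at most $K$ children. Each is a nonempty set $V'\subseteq V$ with $d_r(V')<d_r(V)$.
\item Every $\pi\in V$ is dominated at $x$ by some $\mu^\star$.
\item If $\pi\in V$ lies in no child, then $\mu^\star$ can be chosen with $\|\mu^\star-\mu(V,x)\|_\infty\le\delta:=1/(150m^2J)$.
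\end{enumerate}

\begin{theorem}[Regret of Algorithm~\ref{alg}]
\label{thm:master}
With a valid advice rule, for every environment, every $\pi\in\Pi$ and every $T$,
\[
\E\sum_{t=1}^T\bigl(\ell_t-\Phi_\pi(x_t,q_t)\bigr)\le2\Lambda\log(16K\Lambda)\,d_r(\Pi),\qquad\text{where }\Lambda=512m^2J.
\]
\end{theorem}

\begin{proof}
Until the last paragraph of the proof, we fix a step and condition on the past, $x_t$ and $q_t$. Write $f_j=f_j(q_t)$ and $f=\sum_js_jf_j$. A rescue has probability
\begin{equation}
\label{eq:rescue}
R=f^m\sum_ju_j(1-f_j),\qquad\text{and}\qquad\E\ell_t=f^m-R.
\end{equation}
Let $G_j=\log\phi_j$ on a rescue, and $G_j=0$ otherwise.

\medskip\noindent\textbf{Size of an update.}\quad
The set $H$ is nonempty because $\gamma<1/J$. For $j\in H$ we have $s_j\ge p_j\ge\gamma$, and for all $j$ we have $s_j\le2u_j$ and $u_j\ge1/(2J)$. Since $\sum_jn_j=m$, every rescue satisfies
\begin{equation}
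\label{eq:size}
\sum_jz_j\le\frac{2\eta}\gamma=\frac1{16},\qquad\frac\eta{u_l}\le2\eta J=\frac1{256m}.
\end{equation}
Hence $\phi_j\ge15/16$ for all $j$. By Lemma~\ref{lem:elem}(i), $\|G\|_1\le\frac1{256}+\frac{17}{16}\cdot\frac1{16}=\frac{18}{256}$, so
\begin{equation}
\label{eq:approx}
\Lambda\delta\,\|G\|_1\le\frac{36}{150}<\frac14.
\end{equation}

\noindent\textbf{Growth of the total weight.}\quad
On a rescue, reweighting multiplies the total weight by $\langle p,\phi\rangle$. We have $1-z_j+z_j^2/m\le1$, and $e^y\le1+y+y^2$ for $y\in[0,1]$. Thus
\[
\langle p,\phi\rangle\le1+\Bigl(\frac{\eta p_l}{u_l}-\sum_jp_jz_j\Bigr)+\frac1m\sum_jp_jz_j^2+p_l\Bigl(\frac\eta{u_l}\Bigr)^2.
\]
The ratio $p_j/s_j$ is constant on $H$, so $\sum_jp_jz_j=\one[l\in H]\,\eta p_l/u_l$. The term in parentheses therefore vanishes if $l\in H$, and is at most $2\eta J\gamma=\eta/(8m)$ otherwise. In both cases $p_l/u_l\le2$. By~\eqref{eq:size}, the last two terms are at most $\eta/(8m)$ and $\eta/(128m)$. Adding children multiplies the total by at most $1+K\epsilon=1+\eta/(8m)$. Since $3/8+1/128<1/2$,
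\begin{equation}
\label{eq:total}
\text{a rescue multiplies the total weight by at most }e^{1/(2\Lambda)}.
\end{equation}

\noindent\textbf{Drift of one bundle.}\quad
We claim that for every $j$,
\begin{equation}
\label{eq:drift}
\Lambda\,\E G_j\ge f^m-f_j^m-R/4.
\end{equation}
If $f=0$, there is no rescue and the claim is immediate. Otherwise put $\rho=f_j/f$. Define $g_j=\one[j=l]/u_l-z_j/\eta$ on a rescue, and set $g_j=z_j=0$ when there is none. Lemma~\ref{lem:elem}(i) gives
\begin{equation}
\label{eq:log}
\Lambda\,\E G_j\ge m\,\E g_j-\Lambda(1-1/m)\,\E z_j^2.
\end{equation}

The first term of $g_j$ contributes $f^m(1-f_j)$ to $\E g_j$. If $j\notin H$, then $z_j=0$ and $\E g_j=f^m(1-f\rho)\ge f^m(1-\rho)$. Now let $j\in H$. Given that the first $m$ bundles fail, $n_j$ is binomial with parameters $m$ and $s_j\rho$, and it is independent of $l$ and of the outcome of $l$. Therefore
\[
\frac{\E z_j}\eta=f^m\rho\sum_lu_l(1-f_l)\frac{s_l}{u_l}=f^m\rho\,(1-f),
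\]
and $\E g_j=f^m\bigl(1-f\rho-(1-f)\rho\bigr)=f^m(1-\rho)$.

For $j\in H$, we also have $z_j\le2\eta n_j/(ms_j)$, and the binomial has second moment at most $(ms_j\rho)^2+ms_j\rho$. Since $ms_j\ge1/(16J)$, this gives $\E z_j^2\le4\eta^2R\,(\rho^2+16J\rho)$. The same bound is trivial for $j\notin H$. Using $4\Lambda\eta^2=1/(128J)$, Lemma~\ref{lem:elem}(iii) and $R\le f^m$, we get
\[
\Lambda\Bigl(1-\frac1m\Bigr)\E z_j^2\le\Bigl(1-\frac1m\Bigr)R\,\frac{\rho^2+16\rho}{128}\le\frac R4+(m-1)f^m(\rho-1)^2.
\]
Substituting into~\eqref{eq:log} and applying Lemma~\ref{lem:elem}(ii),
\[
\Lambda\,\E G_j\ge f^m\bigl(m(1-\rho)-(m-1)(\rho-1)^2\bigr)-\frac R4\ge f^m(1-\rho^m)-\frac R4,
\]
which is~\eqref{eq:drift}.

\medskip\noindent\textbf{Regret decomposition.}\quad
We track one particle whose set $V$ contains $\pi$, starting from $(\Pi,1)$. Call step $t$ \emph{critical} if $\pi$ lies in a child of $V$ at $x_t$. This is determined before any call of step $t$ is made. When a critical step ends in a rescue, we switch to a newly added child particle that contains $\pi$. By (V1), there are at most $d_r(\Pi)$ switches. Let $Y_t$ be the logarithm of the tracked particle's share of the total weight before step $t$. Then $Y_1=0$ and $Y_t\le0$.

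Suppose that the step is not critical, and let $\mu=\mu(V,x_t)$. Concavity gives $\log\langle\mu,\phi\rangle\ge\langle\mu,G\rangle$ on a rescue. With $\mu^\star$ from (V3), we apply~\eqref{eq:total}, \eqref{eq:approx}, \eqref{eq:drift} and~\eqref{eq:rescue} in turn:
\begin{align*}
\Lambda\,\E[Y_{t+1}-Y_t]
&\ge\Lambda\,\E\langle\mu,G\rangle-R/2\\
&\ge\Lambda\,\E\langle\mu^\star,G\rangle-3R/4\\
&\ge f^m-R-\sum_j\mu_j^\star f_j^m\ \ge\ \E\ell_t-\Phi_\pi(x_t,q_t).
\end{align*}

Suppose instead that the step is critical. By (V2), some bundle $j$ has $f_j^m\le\Phi_\pi(x_t,q_t)$. As $u_j\ge1/(2J)$,
\[
\E\ell_t-\Phi_\pi(x_t,q_t)\le f^m(1-f_j^m)\le mf^m(1-f_j)\le2mJR.
\]
On a rescue, the tracked share is multiplied by at least $\frac{15}{16}\epsilon e^{-1/(2\Lambda)}\ge\epsilon/2$. Otherwise it is unchanged. Hence
\[
\E\ell_t-\Phi_\pi(x_t,q_t)\le\Lambda\,\E[Y_{t+1}-Y_t]+\bigl(2mJ+\Lambda\log(2/\epsilon)\bigr)R.
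\]

\noindent\textbf{Summing over the steps.}\quad
We add these inequalities and take expectations. The increments of $Y$ sum to $Y_{T+1}\le0$. The expected sum of $R$ over critical steps equals the expected number of switches, which is at most $d_r(\Pi)$. Finally, $2/\epsilon=16K\Lambda$ and $2mJ\le\Lambda$.
\end{proof}

\subsection{Advice Rules}
\label{app:advice}

Fix a context $x$ and write $V_{a,y}=\{\pi\in V:\pi_a(x)\ge y\}$. All three rules use the \emph{envelope} $v=v(V,x)$ of Lemma~\ref{lem:env}. It satisfies $\sum_av_a\le r$, and $d_r(V_{a,y})<d_r(V)$ whenever $y>v_a$.

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Let $d_r(\Pi)<\infty$, so that $r>1$. Index the menu by the vectors $\theta$ whose entries are nonnegative integer multiples of $1/(mK)$ and sum to at most $r+1/m$. Their number is
\[
J=\binom{\lfloor mKr\rfloor+2K}{K}\le\bigl(e(mr+2)\bigr)^K\le(9mr)^K.
\]
Bundle $\theta$ calls model $a$ up to $\lceil b\theta_a/(mc_a)\rceil$ times. Its price is at most $(r+1/m)b/m+\cs$, so $m+1$ bundles cost at most
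\[
(1+1/m)(r+1/m)b+(m+1)\cs\le(1+3/m)rb+(m+1)\cs.
\]
If $\pi(x)\le\theta$ coordinatewise, then $m$ copies of the bundle contain at least $b\pi_a(x)/c_a$ calls to each model $a$. So the point mass on $\theta$ dominates $\pi$ at $x$ for $\Phi=F$.

Given $V$ and $x$, put $\theta_a=(\lfloor mKv_a\rfloor+1)/(mK)$. Then $\theta_a>v_a$, and $\theta$ is in the menu. The advice is the point mass on $\theta$, and the children are the nonempty sets $V_{a,\theta_a}$. Lemma~\ref{lem:env} gives (V1). Rounding $\pi(x)$ up in the same way gives (V2). A policy of $V$ in no child has $\pi(x)\le\theta$, which gives (V3).

Theorem~\ref{thm:master} now bounds the regret by $O(m^2J\log(2mJK))\,d_r(\Pi)$. Since $\log(2mJK)\le11Kmr$ and $K\le2^K$, this is at most $(Cmr)^{K+3}d_r(\Pi)$.

For the first assertion, take $r>\rs$ and $m=\lceil\sqrt{3rb/\cs}\,\rceil$. The required cap is at most $rb+2\sqrt{3rb\,\cs}+2\cs$. Because $2\sqrt3<4$, this is below the assumed cap when $r$ is close enough to $\rs$.
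\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:small}]
(a) Let $m=k$ and $J=K$, and let bundle $a$ be one call to model $a$. Then $\pi(x)$ itself dominates $\pi$ for $\Phi=\Fs$, which is (V2). The scale in the statement is $r=1+\delta/2$. Put $\theta_a=v_a+\delta/(2K)$, so that $0<\|\theta\|_1\le1+\delta$. The advice is $\mu=\theta/\|\theta\|_1$, and the children are the nonempty sets $V_{a,\theta_a}$. Lemma~\ref{lem:env} gives (V1).

If $\pi\in V$ lies in no child, then $\pi(x)\le\theta$, and so $\|\theta\|_1\ge1$. Both $\theta-\pi(x)$ and $\theta-\mu$ are then nonnegative vectors with sum at most $\delta$. Hence $\|\pi(x)-\mu\|_\infty\le\delta$, which is (V3). Apply Theorem~\ref{thm:master}.

(b) Take $r=L+1/2$, so that $d_r(\Pi)=d_{L+1}(\Pi)<\infty$. Let $m=k$. The bundles are the $L$-element sets of models, with one call to each member. Thus $J\le K^L$, and a prompt uses at most $L(k+1)$ calls. Any bundle containing the model chosen by $\pi$ dominates $\pi$, which is (V2).

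For deterministic policies, $V_{a,y}$ is the same set for all $y\in(0,1]$. So the envelope defined in Lemma~\ref{lem:env} lies in $\{0,1\}^K$ and has at most $L$ ones. Advise a bundle that contains its support. The children are the nonempty sets $V_{a,1}$ with $a$ outside this bundle. Then (V1) and (V3) hold, and Theorem~\ref{thm:master} applies.
\end{proof}

\subsection{Lower Bound for Frugal Learners}

The construction hides all the evidence except that carried by the last call.

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
Consider first one context. Given the history and its internal randomness, a frugal learner follows a \emph{plan}, namely the list of calls it makes if all of them fail. We may pad every plan to length $k+1$. This cannot increase the loss, and the added outcomes can be ignored. The learner observes only the position $I\in\{1,\dots,k+1,\infty\}$ of the first success.

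\medskip\noindent\textbf{The environments.}\quad
Let $\xi>0$ be small enough in terms of $k$ and $K$, and put $\beta=e^5k\xi^k$. In particular $\xi,\beta\le1/2$. In environment $z\in\{1,\dots,K\}$, prompts are i.i.d.\ and of three hidden types:
\begin{itemize}[leftmargin=*]
\item \emph{hopeless}, with probability $(1-\beta)/2$: $q_a=0$ for all $a$;
\item \emph{easy}, with probability $(1-\beta)/2$: $q_a=1-\xi$ for all $a$;
\item \emph{informative}, with probability $\beta$: $1-q_a=\exp(-1/k-4\cdot\one[a=z]/k^2)$.
\end{itemize}
Environment $0$ is the same with no favored model. We run $n=\lfloor k^3K/(4200\beta)\rfloor$ steps.

\medskip\noindent\textbf{Information per step.}\quad
Fix a plan, and let $P_z$ be the law of $I$ in environment $z$. We use
\[
\mathrm{KL}(P_0\|P_z)\le\sum_i\frac{(P_0(i)-P_z(i))^2}{P_z(i)}.
\]
For $i\ne k+1$, the numerator is at most $\beta^2$. The easy and hopeless types make the denominator at least $\xi^{k-1}/8$. These terms sum to at most $8e^5k(k+1)\xi\beta$, which is at most $\beta/(k^3K)$ for small $\xi$.

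For $i=k+1$, let $A_z$ be the probability of this outcome on an informative prompt, and let $y_z=\log(A_z/A_0)$. Suppose that $n_z'$ of the first $k$ planned calls go to $z$. They contribute $-4n_z'/k^2$ to $y_z$. If the last call goes to $z$, it contributes a number in $[0,4/k]$, by concavity of $h\mapsto1-e^{-h}$. The two contributions have opposite signs, so $|y_z|\le4$ and $\sum_zy_z^2\le32/k^2$. Also $A_0\le1/k$, and $|\sinh(y/2)|\le|y|$ for $|y|\le4$. The term $i=k+1$ is therefore at most
\[
\beta\,\frac{(A_0-A_z)^2}{A_z}=4\beta A_0\sinh^2(y_z/2)\le\frac{4\beta y_z^2}k.
\]
For every plan, the average of $\mathrm{KL}(P_0\|P_z)$ over $z$ is thus at most $129\beta/(k^3K)$.

By the chain rule, the average divergence between the laws of the whole history, plans included, is at most $129/4200<1/32$. By the Pinsker and Jensen inequalities, the average total variation distance is at most $1/8$. Let $n_z$ be the number of planned calls to $z$ in a step. Its expectation in environment $z$, averaged over $z$ and over the steps, is at most $(k+1)(1/K+1/8)\le k/2$.

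\medskip\noindent\textbf{Regret.}\quad
We compare with the policy that chooses $z$. On an informative prompt it fails with probability $e^{-1-4/k}$, while the learner fails with probability $e^{-1-1/k-4n_z/k^2}$. The plan is independent of the current type. By Jensen's inequality, the average difference is at least $e^{-1-3/k}-e^{-1-4/k}\ge e^{-5}/k$. Hopeless prompts contribute zero, and an easy prompt contributes at least $-\xi^k$. For small $\xi$, the regret averaged over $z$ is at least
\[
n\Bigl(\frac{\beta e^{-5}}k-\frac{\xi^k}2\Bigr)=\frac{n\beta e^{-5}}{2k}\ge c\,k^2K.
\]

For $d$ contexts, present them in $d$ consecutive blocks of $n$ steps, with an independent uniform favored model in each block. Earlier blocks act only as internal randomness for the current one. So the bound holds in every block, against the policy that chooses the favored model of each context. Some choice of these models attains at least the average, with $T=dn$.
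\end{proof}

\subsection{Auxiliary Lemmas}

\begin{lemma}[Envelope]
\label{lem:env}
Let $V$ be nonempty with $d_r(V)=d<\infty$, fix $x$, and define
\[
v_a=\sup\{y\in[0,1]:d_r(V_{a,y})=d\}.
\]
Then $\sum_av_a\le r$, and $d_r(V_{a,y})<d$ for every $y>v_a$.
\end{lemma}

\begin{proof}
Each set in the definition contains $0$. The second claim follows from $V_{a,y}\subseteq V$, and from $V_{a,y}=\varnothing$ when $y>1$. If $\sum_av_a>r$, we can choose $\theta\in[0,1]^K$ with $\sum_a\theta_a\ge r$ and $d_r(V_{a,\theta_a})=d$ for all $a$. Take a root labeled $(x,\theta)$, and attach as its $a$-th subtree an $r$-tree of depth $d$ shattered by $V_{a,\theta_a}$. Then $V$ shatters an $r$-tree of depth $d+1$, a contradiction.
\end{proof}

\begin{lemma}
\label{lem:elem}
For an integer $m\ge1$, $z\in[0,1/2]$ and $\rho\ge0$:
\begin{enumerate}[label=(\roman*)]
\item $-z-(1-1/m)z^2\le\log(1-z+z^2/m)\le0$;
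\item $\rho^m\ge1+m(\rho-1)+(m-1)(\rho-1)^2$;
\item $\rho^2+16\rho\le32+128(\rho-1)^2$.
\end{enumerate}
\end{lemma}

\begin{proof}
For (i), the upper bound is clear. Write $1-z+z^2/m=\frac1m(1-z+z^2)+(1-\frac1m)(1-z)$. Then use concavity of the logarithm, $\log(1-z+z^2)\ge-z$ and $\log(1-z)\ge-z-z^2$. Part (ii) follows from the identity $\rho^m-1-m(\rho-1)=(\rho-1)^2\sum_{i=0}^{m-2}(m-1-i)\rho^i$. With $y=\rho-1$, part (iii) reads $127y^2-18y+15\ge0$, and the discriminant is negative.
\end{proof}

\section{Proofs in Section~\ref{sec:ex}}
\label{app:ex}

\noindent\textbf{Finite families.}\quad
For $r>1$, no policy meets all $K$ constraints at a node. So some edge excludes at least a $1/K$ fraction of the remaining policies. Following such edges in a shattered tree of depth $d$ gives $(1-1/K)^dN\ge1$, and hence $d\le K\log N$.

\medskip\noindent\textbf{Smooth kernel routers.}\quad
We use the standard perceptron cover. Fix $\alpha>0$, a sequence $(x_t,q_t)_{t\le T}$ and a policy with weights $w_a$. Start from $w_a'=0$. Whenever $|\langle w_a-w_a',\varphi(x_t)\rangle|>\alpha$, add $\pm\alpha\varphi(x_t)$ to $w_a'$, with the sign of this inner product. Each update lowers $\|w_a-w_a'\|^2$ by at least $\alpha^2$, so there are at most $W^2/\alpha^2$ updates per model.

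Create an expert for each possible choice of the times and signs of the updates. There are at most $(2T+1)^{KW^2/\alpha^2}$ experts. One of them is within $O(\alpha)$ of the policy on all but $KW^2/\alpha^2$ steps, where the implied constant depends on $\psi$ and $K$. With $N$ experts and one call per step, EXP4 has expected regret $O(\sqrt{KT\log N})$ on any fixed sequence \citep{auer2002}. Letting $\alpha\to0$ slowly with $T$ gives regret $o(T)$ against $\Fs$ on fixed sequences, at unit prices and $B=b=1$. Proposition~\ref{prop:linear} then forces $d_r<\infty$ for every $r>1$.

\medskip\noindent\textbf{Sharp routers.}\quad
Binary search over the threshold gives $d_2=\infty$. Only two models are ever chosen, so $d_r=0$ for $r>2$.

\medskip\noindent\textbf{Diversified policies.}\quad
The class shatters every tree that has distinct contexts and $\theta_a=r/K$ for all $a$, so $d_r=\infty$. Any shattered node has $\theta_a\le r/K$ for all $a$, so $d_{r'}=0$ for $r'>r$.

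\end{document}
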